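# Minimum-Time Synthesis for Differential-Drive Vehicles With Frontal and Side Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine a finite sufficient family of time-optimal trajectories for a differential-drive vehicle with bounded wheel speeds that must keep a fixed landmark inside a planar sensor cone, in the absence of obstacles. For every cone of aperture at most $\pi/2$, whatever its orientation, any two feasible configurations are joined by a time-optimal trajectory with at most nine arcs and at most three reversals. The arcs are straight segments, rotations on the spot and logarithmic spirals, and up to symmetry they follow one of seven explicit words. Unless a border of the cone is parallel to the direction of motion, every time-optimal trajectory has this form. Both bounds are attained for symmetric frontal sensors, and nine arcs are also needed for narrow oblique side sensors.

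## 1 Introduction

A robot guided by an on-board camera, or a survey vehicle carrying a side-looking sonar, has to maneuver without losing sight of its reference. Shortest paths under this constraint are well understood, but length assigns no cost to turning. For a side sensor, some shortest paths wind infinitely often around the landmark, and no vehicle with a bounded turning rate can follow them in finite time. In this paper we minimize the duration of the maneuver.

Finite families of optimal paths go back to Dubins [5] and to Reeds and Shepp [7]. Balkcom and Mason [1] obtained one for time-optimal motions of an unconstrained differential drive. Shortest paths that keep a landmark in a symmetric frontal Field-Of-View (FOV) were studied in [2], [6], [8]. Salaris, Pallottino and Bicchi [9] treated cones of aperture at most $\pi/2$ with arbitrary orientation, and proposed minimum time as a harder open problem. Cristofaro et al. took it up for the differential drive, in a camera model whose extremals also include involutes of circles. They compared some concatenations of extremals as a step toward a finite sufficient family [3], and proved that optimal trajectories exist and have finitely many switchings [4]. To our knowledge, neither such a family nor a bound on the number of switchings independent of the endpoints has been obtained.

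We provide both for the planar cones of [9], and for some wider ones. Theorem 2 gives a language of seven words, up to symmetry and deletion of letters, valid for every wheelbase and all initial and final headings. Corollary 1 gives the induced finite partition of the configurations within any given time of the goal. Theorem 3 shows that the bounds of nine arcs and three reversals cannot be lowered. Vertical and range limits of the sensor are not considered.

Two ingredients come from earlier work. The relation between turning angles and straight lengths, and the exchange of parallel segments, are those of [1]. The reordering of subpaths by rotation and scaling is the idea behind Theorem 1 of [9]. We combine them with a monotonicity property of the costate and an explicit second variation across the spiral arcs.

## 2 Problem Definition

Identify the motion plane with $\mathbb C$, with real scalar product $\langle\cdot,\cdot\rangle$. Let $z$ be the vector from the vehicle to the landmark, $\theta\in\mathbb R/2\pi\mathbb Z$ the heading, and $b>0$ half the distance between the wheels. With wheel speeds bounded by one, the forward and angular velocities satisfy
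$$\dot z=-\nu e^{i\theta},\qquad \dot\theta=\omega,\qquad |\nu|+b|\omega|\le1. \tag{1}$$
In the vehicle frame the landmark is at $x+iy=\rho e^{i\beta}=ze^{-i\theta}$, and
$$\dot\rho=-\nu\cos\beta,\qquad \dot\beta=\frac{\nu\sin\beta}{\rho}-\omega,\qquad \dot y=-\omega x. \tag{2}$$

A configuration is *feasible* if $\phi_1\le\beta\le\phi_2$. Trajectories may pass through $z=0$, but the start and the goal have $z\ne0$. The cone has aperture $\delta=\phi_2-\phi_1\in(0,\pi)$ and axis $\Gamma=(\phi_1+\phi_2)/2$. We consider three cases:

- **Frontal:** $-\pi/2\le\phi_1<0<\phi_2\le\pi/2$.
- **Borderline:** $0=\phi_1<\phi_2\le\pi/2$.
- **Side:** $0<\phi_1<\phi_2<\pi$. This includes the Side, Borderline Side and Lateral cases of [9].

We seek feasible trajectories of minimum duration $T$. By reparametrization, they minimize $\int(|\nu|+b|\omega|)\,dt$, which is length plus $b$ times total turning, and they satisfy $|\nu|+b|\omega|=1$ almost everywhere.

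We use the alphabet of [9]. The symbol $*$ is a rotation on the spot, $S$ is a straight segment, and $E_i$ is a motion with $\beta\equiv\phi_i$. Superscripts $\pm$ denote forward and backward motion. For $\phi_i\ne0$, the arc $E_i$ lies on the spiral
$$z(\theta)=r\,e^{(i-n_i)\theta+i\phi_i},\qquad n_i=\cot\phi_i,\quad r>0, \tag{3}$$
which is a circle if $n_i=0$. For $\phi_1=0$, the arc $E_1$ is a radial segment.

An *arc* is a maximal motion of one of these kinds. It is *interior* if it is neither first nor last. A trajectory is *of type* $w$ if its word is obtained from $w$ by deleting letters, possibly none. A *reversal* is a change between forward and backward motion.

Three symmetries preserve optimality:

- Time reversal reads a word backward and exchanges $+$ with $-$.
- The mirror $\mathsf M:\beta\mapsto-\beta$ preserves the Frontal class and exchanges $E_1$ with $E_2$.
- The flip $\mathsf F:\beta\mapsto\pi-\beta$ preserves the Side class, and exchanges both $E_1$ with $E_2$ and $+$ with $-$.

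Using $\mathsf M$ and $\mathsf F$, any cone can be brought to $0\le\Gamma\le\pi/2$. If $\delta\le\pi/2$, it then belongs to one of the three cases.

## 3 Time-optimal extremals

We begin with existence and with the first-order structure of optimal trajectories.

**Proposition 1.** *Any two feasible configurations are joined by a time-optimal trajectory. In the Side case it avoids the landmark.*

*Proof.* In the coordinates $(\log\rho,\arg z)$, the motions $E_1$ and $E_2$ have constant, independent directions. Hence some trajectory of type $*E_1*E_2*$ joins the two configurations. The state constraint is closed and the velocity sets are compact and convex, so Filippov's existence theorem applies. In the Side case, (2) gives $|\dot y|\le|\omega|\,y\max_i|n_i|$, so $y$ cannot reach zero. ∎

Until the end of Section 4, the sensor is Frontal or Side and the trajectory is optimal and avoids the landmark. If $\beta\equiv\phi_i$ throughout, it moves along one spiral without retracing it, and is a single arc. We set this case aside. A *contact* is a time in $(0,T)$ at which $\beta\in\{\phi_1,\phi_2\}$.

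**Proposition 2.** *On $(0,T)$ there are continuous functions $p\in\mathbb C$ and $g\in\mathbb R$ of bounded variation, and a measure $m$ carried by the contacts, nonnegative on $\beta=\phi_2$ and nonpositive on $\beta=\phi_1$, with the following properties. Writing $h+ik=pe^{-i\theta}$,*
$$dp=-\frac{iz}{\rho^2}\,dm,\qquad dg=-\nu k\,dt-dm, \tag{4}$$
$$|h|\le1,\qquad |g|\le b,\qquad h\nu=|\nu|,\qquad g\omega=b|\omega|\quad\text{a.e.} \tag{5}$$

The proof is in Appendix A.1. By (5), the point $(h,g)$ lies on the boundary of the rectangle $\Sigma=[-1,1]\times[-b,b]$. Moreover,
$$dh=\omega k\,dt+\frac{\sin\beta}{\rho}\,dm,\qquad dk=-\omega h\,dt-\frac{\cos\beta}{\rho}\,dm. \tag{6}$$

Where $|h|<1$ the vehicle rotates on the spot, and where $|g|<b$ it moves straight. Both motions cross the borders of the cone transversally. They therefore have no contact between their endpoints, and $p$ is constant along them. If $|p|<1$ at some time, the whole trajectory is thus one rotation. We set this case aside too, and define $\zeta\in(0,\pi/2]$ by $|p|=1/\sin\zeta$.

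Equations (1), (4) and (5) give $d(\bar zp)=-|\nu|\,dt+i\,dg$. Hence, for a constant $\Lambda$,
$$\bar zp=W+ic,\qquad W=hx+ky,\qquad \dot W=-|\nu|,\qquad c=kx-hy=\Lambda+g. \tag{7}$$
We write $c_\pm=\Lambda\pm b$. At a contact with $\phi_i$,
$$h\rho=W\cos\phi_i-c\sin\phi_i,\qquad k\rho=W\sin\phi_i+c\cos\phi_i. \tag{8}$$
Time reversal and $\mathsf M$ change the sign of $k$. The flip $\mathsf F$ preserves $k$ and replaces $c_\pm$ by $-c_\mp$.

**Lemma 1.** *An interior rotation has angle $2\zeta\le\delta$ and reverses the direction of motion. A straight arc adjacent to it has length at most $2b\tan\zeta$, with equality if that arc is interior.*

*Proof.* During the rotation, $h$ is a sinusoid in $\theta$ of amplitude $|p|$. It stays in $[-1,1]$, and by maximality $|h|=1$ at both ends. The angle is at most $\delta<\pi$, so $h$ changes sign and the angle is $2\zeta$. On an adjacent straight arc, $g$ varies at the constant rate $|k|=\cot\zeta>0$, and $|g|=b$ at each junction with another arc. ∎

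**Definition 1.** A *regular interval* is a connected component of $\{t\in(0,T):|p|>1\}$.

On a regular interval $k$ has constant sign. Up to time reversal it is positive.

**Proposition 3.** *On a regular interval with $k>0$, the point $(h,g)$ travels clockwise around $\Sigma$. The arcs are finite in number and follow the cycle*
$$\text{Side: } *\,[E_1^+]\,S^+*[E_2^-]\,S^-,\qquad\quad \text{Frontal: } *\,S^+[E_1^+]*[E_2^-]\,S^-.$$
*The first rotation is counterclockwise, the second is clockwise, and only bracketed arcs can be skipped. Contacts with $\phi_2$ occur only at the corner $K_2=(-1,-b)$. Contacts with $\phi_1$ occur only at the corner $K_1$, which is $(1,b)$ in the Side case and $(1,-b)$ in the Frontal case.*

*Proof.* On the open sides of $\Sigma$ we have $\dot h=\omega k$ or $\dot g=-\nu k$, so each is crossed strictly clockwise. Bounded variation allows finitely many crossings.

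If $(h,g)$ rests at a corner, (4) and (6) give $dm=-\nu k\,dt$ and $k\dot\beta=0$. Thus $\beta$ is constant, $\nu\ne0$, and $m\neq0$. By the sign of $m$ the arc is $E_1^+$ or $E_2^-$, and (5) identifies its corner.

Finally, $\beta$ must increase before an isolated contact with $\phi_2$ and decrease after it. By (2), this happens only between a clockwise rotation and $S^-$. The opposite monotonicity locates the isolated contacts with $\phi_1$. ∎

A *visit* to a corner is a maximal time interval spent there, possibly a single instant.

**Lemma 2.** *Consider a regular interval with $k>0$, and assume $c_->0$. Then $\zeta$ strictly decreases along $E_1^+$ and strictly increases along $E_2^-$. Contact with $\phi_2$ can occur only at the first visit to $K_2$, and contact with $\phi_1$ only at the last visit to $K_1$. In the Frontal case, $c_->0$ holds whenever the interval contains a contact.*

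*Proof.* When $h=\varepsilon=\pm1$, we have $\bar zp=\rho|p|\,e^{i(\pi/2-\beta-\varepsilon\zeta)}$. Since $c>0$,
$$\beta+\varepsilon\zeta=\arctan(W/c).$$
For fixed $c$, the right side strictly decreases with the length traveled. This proves the monotonicity of $\zeta$, which is constant off the spirals.

Between two visits to $K_2$, only $E_1^+$ can change $\zeta$. Hence $\beta=\arctan(W/c_-)+\zeta$ is strictly smaller on arrival than at the previous departure, and so is less than $\phi_2$. Between two visits to $K_1$, only $E_2^-$ can change $\zeta$. Hence $\beta=\arctan(W/c)-\zeta$ is strictly larger at departure than at the next arrival, and so exceeds $\phi_1$.

At a Frontal contact, (7) reads $c_-=kx+|y|>0$. ∎

## 4 Optimal trajectories on a regular interval

In this section we exclude concatenations inside a regular interval with $k>0$.

**Proposition 4.** *Each border of the cone is contacted during at most one visit.*

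*Proof.* Lemma 2 and its image under $\mathsf F$ leave only the Side case with $c_-\le0\le c_+$. By $\mathsf F$ it suffices to exclude two successive visits with contact on $\phi_2$. There $c_-=kx+y\le0$, so $\cos\phi_2<0$.

Consider two pieces $A,B$ of trajectory whose four endpoints have the same bearing $\beta$. After rotation and scaling about the landmark, they can be executed in either order, with the same final configuration and total turning. When started at $\rho=1$, let them have lengths $\ell_A,\ell_B$ and final distances $r_A,r_B$. Then $AB$ is longer than $BA$ by
$$\Delta=(r_A-1)\ell_B-(r_B-1)\ell_A.$$

Suppose that one of the two visits is a spiral. Let $B$ be the piece between the visits, and $A$ a short piece of the spiral adjacent to $B$. By (7) and (8), both satisfy $r-1=\ell\cos\phi_2$. Thus $\Delta=0$, and exchanging them gives another optimal trajectory. Its copy of $B$ is scaled by $r_A^{\pm1}\ne1$. But $B$ begins with an interior straight arc followed by an interior rotation, so this contradicts Lemma 1.

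Suppose instead that both contacts are isolated. Fix $\beta_*$ slightly below $\phi_2$. Around each contact the trajectory rotates from $\beta_*$ to $\phi_2$ and returns to $\beta_*$ along $S^-$. These two pieces are similar, so the trajectory contains $ABA$, with $A$ of type $*S^-$. Its length exceeds that of $BAA$ by $\Delta$, and that of $AAB$ by $-r_A\Delta$. Optimality forces $\Delta=0$. Then $AAB$ is optimal and contains $S^-*S^-$, again contradicting Lemma 1. ∎

To compare nearby trajectories with the same word, assign to each deformed straight or spiral arc the quantity
$$G=\text{length}+\langle p_{\rm end},z_{\rm end}\rangle-\langle p_{\rm start},z_{\rm start}\rangle,$$
where the values of $p$ are those of the undeformed arc. For fixed end configurations the scalar products telescope, so
$$\text{duration}=\sum G+b\cdot(\text{total turning})+\text{constant}. \tag{9}$$

If all junction headings are kept fixed, every $G$ vanishes. Indeed, a straight arc $S^\varepsilon$ of length $l$ has $G=l(1-\varepsilon h)=0$. On a spiral, $G$ is proportional to $r$ in (3), and it vanishes for the original $r$ by (7). Such deformations therefore preserve the duration.

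**Proposition 5.**

1. *If the interval contains a spiral, it does not contain three consecutive straight arcs without a spiral between them.*
2. *If it contains at most one spiral, it contains at most three straight arcs.*

*Proof.* We change straight lengths while keeping headings fixed. The cone is convex, so for small changes feasibility need only be checked at the contacts. An isolated contact imposes one linear inequality on the changes.

For (1), choose three such arcs next to a spiral, so that at least one of the outer two is interior. The outer two have the same heading and direction. Transferring length from one to the other preserves the endpoints. By Proposition 4 at most one contact lies between them, so the transfer is feasible in at least one direction. It gives an optimal trajectory violating Lemma 1.

For (2), take four consecutive straight arcs and change their lengths by $d_0,\dots,d_3$. The endpoint imposes two linear equations. If a spiral lies between the arcs, require its entry point to move radially, and scale the spiral accordingly. This is a third linear equation. If instead there are two isolated contacts, require one of them to remain a contact. In every case there is a nonzero solution, and at most one inequality remains. After a choice of sign, a small multiple of the solution gives an optimal trajectory. Lemma 1 implies $d_1=d_2=0$.

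If there is no spiral between the arcs, the outer two have headings differing by $2\zeta\in(0,\pi)$, so $d_0=d_3=0$. If there is one, an outer arc has the same direction of motion as the spiral, and is parallel to its tangent at the nearer end. That tangent is not radial. The spiral therefore does not move, and again $d_0=d_3=0$. This is a contradiction. ∎

Three further concatenations are excluded by the second variation of (9), computed in Appendix A.2.

**Proposition 6.** *The following sequences of consecutive arcs do not occur:*

- *(a) $E_2^-S^-*E_1^+S^+*S^-$ in the Side case;*
- *(b) $S^-*S^+*E_2^-S^-*E_1^+$ in the Side case;*
- *(c) $*\,S^+*E_2^-S^-*S^+E_1^+$ in the Frontal case.*

We can now write the optimal language. The Side words are
$$\begin{aligned}
w_1&=*\,S^+*E_2^-S^-*E_1^+S^+*,\\
w_2&=*\,S^-*E_1^+S^+*E_2^-S^-*,\\
w_3&=S^-*E_1^+S^+*E_2^-S^-E_1^-*,
\end{aligned}$$
and the Frontal words are
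$$\begin{aligned}
w_4&=S^+*E_2^-S^-*S^+E_1^+*S^-,\\
w_5&=*\,S^-*S^+E_1^+*E_2^-S^-*,\\
w_6&=*\,S^+E_1^+*E_2^-S^-*S^+*,\\
w_7&=S^-*S^+*S^-*S^+.
\end{aligned}$$

**Theorem 1.** *If $(0,T)$ is a regular interval with $k>0$, the trajectory is of type $w_1$ or $w_2$ in the Side case, and of type $w_4$, $w_5$ or $w_6$ in the Frontal case.*

*Proof.* By Proposition 4 there are at most two spirals. If there is at most one, Proposition 5 allows at most three straight arcs, and at most two on either side of the spiral. Every such portion of the cycles in Proposition 3 is of type $w_1$ or $w_2$ (Side), or $w_5$ or $w_6$ (Frontal).

Suppose there are two spirals. By Proposition 5, at most two straight arcs lie between them.

In the Side case we may assume that $E_2^-$ comes first, since $\mathsf F$ exchanges $w_1$ and $w_2$. The trajectory contains $E_2^-S^-*E_1^+$. By Proposition 6(a), at most $S^+*$ follows. By Proposition 6(b), at most $*S^+*$ precedes. This is type $w_1$.

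In the Frontal case, if $E_2^-$ comes first, the trajectory contains $E_2^-S^-*S^+E_1^+$. By Proposition 6(c), at most $S^+*$ precedes. Applying $\mathsf M$ and time reversal, at most $*S^-$ follows. This is type $w_4$.

If $E_1^+$ comes first, Lemma 2 shows that the spirals are separated by a single rotation, of angle $2\zeta=\delta$. By the same lemma, $\zeta>\delta/2$ before the first spiral and after the second. No other rotation is then interior, and the type is $w_5$. ∎

## 5 Optimal synthesis between any two configurations

It remains to include the times at which $|p|=1$, passages through the landmark, and the Borderline sensor.

**Theorem 2.** *Let $b>0$, and let the start and the goal be any feasible configurations.*

1. *In the Side case with $\Gamma\le\pi/2$, every time-optimal trajectory is, up to time reversal, of type $w_1$, $w_2$ or $w_3$. For $\Gamma>\pi/2$, apply $\mathsf F$.*
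2. *In the Frontal case, every time-optimal trajectory is, up to time reversal, of type $w_4$, $w_5$, $w_6$ or $w_7$.*
3. *In the Borderline case, at least one time-optimal trajectory is as in (2).*

*These trajectories have at most nine arcs. They have at most two reversals in the Side case, and at most three otherwise.*

*Proof.* First let the sensor be Side or Frontal, and let the trajectory avoid the landmark. By Theorem 1 we may assume that $|p|=1$ at some time in $(0,T)$.

A rotation with $|p|=1$ is the first or last arc, by Lemma 1. Apart from such rotations, $|p|=1$ implies $|h|=1$ and $k=0$. On an interval where this holds, (6) gives $m=0$ and $\omega=0$, so the motion is straight. If there is no regular interval, the type is therefore $*S^\pm*$.

Within a regular interval, $|p|$ changes only on spirals, where
$$\rho\,\dot k=\nu k\cos\phi_i-|\nu|\sin\phi_i.$$
Hence a regular interval can end before $T$ only on a spiral with $k\sin\phi_i>0$. It can begin after $0$ only on a spiral with $k\sin\phi_i<0$. Recall that the spirals with $k>0$ are $E_1^+,E_2^-$, and those with $k<0$ are $E_1^-,E_2^+$.

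*Side case.* The only possible regular intervals are an initial one with $k>0$ and a final one with $k<0$. If the initial one ends with $E_2^-$, then $c_-=y>0$ at its end. By Lemma 2 it is of type $S^-*E_1^+S^+*E_2^-$. A trajectory with one regular interval is thus, up to time reversal, of type $w_2$ or of its image $w_1$ under $\mathsf F$.

If there are two, we may assume by time reversal that $h=-1$ between them. The junction is then $E_2^-S^-E_1^-$, and $c_->0$. The next arc, if any, is a clockwise rotation. Were it interior, at its midpoint we would have $h=0$, $k<0$ and $\beta=\phi_1+\zeta\le\Gamma\le\pi/2$. This would give $c_-=kx\le0$. Hence it is the last arc, and the type is $w_3$.

*Frontal case.* A regular interval can end before $T$ only with $h=-1$, and begin after $0$ only with $h=1$. Suppose that one ends at $t_0$ and that later regular times exist, with infimum $t_1$. Then $h\equiv-1$ on $[t_0,t_1]$. But regular intervals begin at $t_1$ or arbitrarily close to it, so $h(t_1)=1$. Hence there is only one regular interval, and we may take $k>0$ on it.

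If it begins after $0$, it is preceded by at most $*S^+$. By Lemma 2 it is of type $E_1^+*E_2^-S^-*S^+$. If it also ends before $T$, it stops at $E_2^-$ and is followed by at most $S^-*$. Both possibilities give type $w_6$.

If it begins at $0$, it ends with $E_2^-$. By Lemma 2 it is of type $S^-*S^+E_1^+*E_2^-$, and the trajectory is of type $w_5$.

*Passage through the landmark.* Let the sensor be Frontal. Between the first time $t_0$ and the last time with $z=0$, optimality allows only a rotation. Every restriction to $[0,t]$ with $t<t_0$ has at most nine arcs, so the approach has a last arc. A spiral cannot reach $z=0$ with finite turning. The last arc is thus $S^+$ with $\beta=0$, of some length $l_0$.

Only a rotation can precede it. Suppose this rotation is interior, of angle $2\zeta$. Then $l_0\le2b\tan\zeta$ by Lemma 1, and the rotation is preceded by $S^-$ by Proposition 3 and $\mathsf M$. If this $S^-$ were interior, at its beginning we would have
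$$x=l_0\cos2\zeta-2b\tan\zeta<0,$$
which is infeasible. The approach is therefore of type $S^-*S^+$. By time reversal so is the departure, and the trajectory is of type $w_7$.

*Borderline case.* Take optimal trajectories for Frontal cones with $\phi_1\uparrow0$. Their durations do not exceed the Borderline minimum. Along a subsequence they have a common type, their arc durations converge, and they converge uniformly. The limit satisfies (1) by convexity and is feasible, so it is optimal.

Rotations and straight arcs keep their kind in the limit. An arc $E_2$ tends to an arc $E_2$ or to a rotation at the landmark. The limit of $E_1^+$ has $y\equiv0$ and $\nu\ge0$. By (2) it is a radial segment, possibly followed by a rotation at the landmark. In $w_4,w_5,w_6$, each $E_2^-$ follows a $*$ and each $E_1^+$ precedes one. These absorb the additional rotations, so the type is preserved. ∎

The language induces a partition of the configuration space.

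**Corollary 1.** *Fix $b$, a sensor in one of the three cases, a goal, and $T_0>0$. The initial configurations with minimum time at most $T_0$ split into finitely many connected real-analytic submanifolds. On each of them, one word describes a time-optimal trajectory whose arc durations are analytic functions of the initial configuration.*

*Proof.* Parametrize straight arcs by length, and other arcs by change of heading. The parameters are bounded in terms of $T_0$ and $b$. By (1) and (3), the duration and all intermediate configurations are analytic in them. For each of the finitely many words in Theorem 2, the feasible parameters therefore form a set definable in the o-minimal structure $\mathbb R_{\rm an}$. The same holds for the relation between a start and its minimizing parameters. Such a relation has a definable selection, and a definable map is analytic on each cell of a finite partition into connected analytic submanifolds [10]. ∎

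Our last result, proved in Appendix A.3, shows that no language with shorter words can replace that of Theorem 2.

**Theorem 3.** *Let $b>0$.*

1. *For every Frontal sensor with $\phi_2=-\phi_1$, there are a start and a goal between which every time-optimal trajectory has all nine arcs of $w_4$, and hence three reversals.*
2. *For every $\Gamma\in(0,\pi/2)$ and all sufficiently small $\delta$, there are a start and a goal between which every time-optimal trajectory has all nine arcs of $w_3$.*

## 6 Conclusions and future work

For a differential drive with a planar sensor cone of aperture at most $\pi/2$ and any orientation, minimum-time planning reduces to a fixed finite list of problems with at most nine parameters each. The number nine is sharp, even for a symmetric frontal camera.

We have not given the borders of the regions in Corollary 1 in closed form, nor shown that every word is needed in full. Other velocity sets, and the inclusion of vertical FOV limits, remain to be studied.

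## Appendix

### A.1 Proof of Proposition 2

On the fixed interval $[0,T]$, the trajectory minimizes $\int(|\nu|+b|\omega|)\,dt$ among controls with $|\nu|+b|\omega|\le2$. If an endpoint has $\beta=\phi_i$, leave its heading free and add the cost $b|\beta-\phi_i|$, which is affine in $\beta$ on the feasible set. The trajectory remains optimal, since this is the cost of restoring the heading by a rotation.

The maximum principle with state constraints [11, Chapter 9] gives $\lambda_0\ge0$, a measure $m$ on $[0,T]$ with the stated signs, and costates $p,g$ of bounded variation, dual to $-z$ and $\theta$. These multipliers are not all zero and satisfy (4). The control maximizes
$$h\nu+g\omega-\lambda_0(|\nu|+b|\omega|)$$
almost everywhere. At an endpoint with free heading, transversality gives $|g|=\lambda_0b$, the value being taken before any atom at $0$ or after any atom at $T$. The control is interior to the enlarged control set. By homogeneity, $|h|\le\lambda_0$, $|g|\le\lambda_0b$, $h\nu=\lambda_0|\nu|$ and $g\omega=\lambda_0b|\omega|$.

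Suppose $\lambda_0=0$. Then $h=g=0$ and $dm=-\nu k\,dt$ on $(0,T)$, so $p$ satisfies a homogeneous linear differential equation. The trajectory does not stay on a border, so some interval has no contacts. There $\nu k=\omega k=0$, and so $p=0$. Hence $p$, $g$ and $m$ vanish on $(0,T)$. An atom at an endpoint would make $g$ jump, which transversality forbids. All multipliers then vanish, a contradiction. We may thus take $\lambda_0=1$.

It remains to exclude atoms in $(0,T)$. An atom of mass $m_0$ makes $(h,g)$ jump by $m_0(\sin\beta/\rho,-1)$. On $\phi_2$ we have $m_0>0$, so just before the atom $h<1$ and $g>-b$. Thus $\nu\le0$, $\omega\ge0$ and $\dot\beta<0$ there, which contradicts $\beta\le\phi_2$. On $\phi_1$, the same reasoning gives $\nu\sin\beta\ge0$, $\omega\le0$ and $\dot\beta>0$, which contradicts $\beta\ge\phi_1$. ∎

### A.2 Proof of Proposition 6

Each sequence contains both spirals. By Proposition 4 it has no other contact. Truncate its first and last arcs. Move the lines and spirals that carry the arcs, preserving the end configurations and the tangencies between straight and spiral arcs. At each reversal the two curves meet transversally, at angle $2\zeta$. Every small such deformation is therefore feasible and depends smoothly on its parameter. Primes denote derivatives with respect to that parameter.

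**The second variation.** The total turning is affine in the headings. The heading of an interior arc $S^\varepsilon$ has coefficient $2\varepsilon$, and the other variable headings have coefficient zero. Such an arc, of length $l$, contributes
$$l\bigl(1-\varepsilon\langle p,e^{i\theta}\rangle\bigr)+2b\varepsilon\theta$$
to (9). This is stationary in $(l,\theta)$, because $kl=2b$ by Lemma 1. A straight arc of fixed heading contributes nothing.

On a spiral $E_i^\varepsilon$, the quantity $G$ is linear in $r$ and vanishes at the original headings. By (3),
$$\frac{\partial G}{\partial\theta_{\rm end}}=\frac{\rho}{\sin\phi_i}\bigl(\varepsilon-\langle p_{\rm end},e^{i\theta_{\rm end}}\rangle\bigr).$$
This also vanishes at the original heading, for every $r$. Its derivative in $\theta_{\rm end}$ is $-k\rho/\sin\phi_i=-(W+cn_i)$, by (8). The start contributes with the opposite sign. The duration is thus stationary, with second derivative
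$$Q=\sum_{S^\varepsilon}\bigl(l\theta'^2-2\varepsilon k\,l'\theta'\bigr)+\sum_{E_i}\Bigl\{\bigl[(W+cn_i)\theta'^2\bigr]_{\rm start}-\bigl[(W+cn_i)\theta'^2\bigr]_{\rm end}\Bigr\}. \tag{10}$$
We find a deformation with $Q<0$ in each case.

Move the piece between the two spirals by the infinitesimal similarity $z'=(\tau+i\chi)z$. This changes $E_i$ by $r'/r=\tau+n_i\chi$. Put $n=n_1-n_2$. Since $W$ drops by the length traveled, this piece and the two adjacent spiral ends contribute
$$Q_{\rm mid}=\begin{cases}4b\tau\chi+(c_+n_1-c_-n_2)\chi^2&\text{(Side)},\\ c_-n\chi^2&\text{(Frontal)}.\end{cases} \tag{11}$$

Each sequence has one more arc $S^+$ outside this piece. From now on $l$, $\zeta$, $k=\cot\zeta$ and $\sigma=\theta'$ refer to that arc. Put $a=\cot2\zeta$ and $s=1/\sin2\zeta$, so that
$$k=s+a,\qquad 1/k=s-a,\qquad 1+2ka=k^2.$$

**Case (a).** Here $n>0$. Choose the unit of length so that $y=1$ on $S^+$. Then $c_+=kn_1-1$ and $l<n$. Take $\chi=1$ and $\tau=-n_2$. This fixes $E_2^-$ and gives $r'/r=n$ on $E_1^+$. By (11),
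$$Q_{\rm mid}=c_+n-2bn_2=kY,\qquad Y=n(n_1-1/k)-ln_2.$$

Keep the line of the last $S^-$ fixed. In the frame of $S^+$, the value of $z$ at the end of $S^+$ varies by
$$n(n_1+i)-(1+n_1^2)\sigma-l'-il\sigma.$$
This must be parallel to $e^{-2i\zeta}$, so $l'=nn_1-(1+n_1^2)\sigma+a(n-l\sigma)$. The end of $E_1^+$ contributes $-k(1+n_1^2)\sigma^2$ to (10). Altogether,
$$Q=k(R\sigma^2-2X\sigma+Y),\qquad R=1+n_1^2+kl,\qquad X=n(n_1+a).$$
We have $X>0$ because $\phi_1+2\zeta<\pi$. It suffices to prove $RY<X^2$.

At the end of $S^+$, $\cot\beta=n_1-l$ and $\beta+2\zeta\le\phi_2$. The subtraction formula for the cotangent gives $(n-l)a\ge1+(n_1-l)n_2$. Equivalently, $X\ge1+n_1^2+l(a-n_2)$. Hence
$$R\le X+l(s+n_2),\qquad Y=X-ns-ln_2<X-l(s+n_2).$$
If $Y>0$, multiplying these gives $RY<X^2$. If $Y\le0$, the inequality is immediate.

**Case (b).** If $n_1<0$, then $c_+=kx-y<0$ on $E_1^+$. By the image of Lemma 2 under $\mathsf F$, this spiral would occur at the first visit to $K_1$, which is not so. Hence $n_1\ge0$.

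Normalize $y=1$ at the start of $E_2^-$. Take $\chi=1$ and $\tau=-n_1$. This fixes $E_1^+$, gives $r'/r=-n$ on $E_2^-$, and yields $Q_{\rm mid}=c_-n-2bn_1\le c_-n$.

Keep fixed the line of the first $S^-$ and the initial heading of $E_2^-$, which is parallel to that line. Taking components normal to the line gives $l'\sin2\zeta+l\sigma\cos2\zeta=n$. The arc $S^+$ then contributes $k^2l\sigma^2-2ksn\sigma$, whose minimum is $-s^2n^2/l$.

Put $d=a-n_2$. On $S^+$ we have $y=d/s>0$, so feasibility gives $l<nd/s$. Also
$$c_-=kn_2+1=k(s-d)<\frac{s^3}{2d},$$
because $k<2s$ and $s-d\le s^2/(4d)$. For the minimizing $\sigma$, therefore, $Q<-ns^3/d+ns^3/(2d)<0$.

**Case (c).** Here $n<0$ and $c_->0$. Take $\chi=1/|n|$ and $\tau=-n_1\chi$. This fixes $E_1^+$, gives $r'/r=1$ on $E_2^-$, and yields $Q_{\rm mid}=-c_-/|n|$.

The first $S^+$ may pivot about its initial point, since a rotation precedes it. Let $(x,y)$ be the coordinates at its end, where $c_-=kx-y$. Move that end by $z'=(\tau_0+i\chi_0)z$, with $\tau_0+n_2\chi_0=1$. Then $l'+il\sigma=-(\tau_0+i\chi_0)(x+iy)$. The remaining contribution to (10) is
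$$Q_0=l\sigma^2-2kl'\sigma+(W+c_-n_2)\chi_0^2.$$

If $y\ge0$, take $\chi_0=0$. Then $Q_0=-y(y+2c_-)/l\le0$.

If $y<0$, put $q=x/|y|\ge|n_1|$ and take $\chi_0=1/(q+n_2)$, so that $\sigma=0$. Since $W=x+ky<x\le c_-q$, we get $Q_0<c_-/(q+n_2)\le c_-/|n|$.

In both cases $Q=Q_0+Q_{\rm mid}<0$. ∎

### A.3 Proof of Theorem 3

By scaling, assume $b=1$. Let $L$ be the length of a trajectory and $P$ its total counterclockwise turning. Its duration is $L+2P-\Delta\theta$.

**Part 1.** Write $\phi=\phi_2<\pi/2$. Fix $D\in(0,\pi/4)$ with $\kappa=e^{D\cot\phi}<3/2$, and let $\eta\to0$. Take the start $(\theta,\beta,y)=(0,\phi/2,\eta^2)$ and the goal $(-2D,-\phi/2,-\eta^2)$.

For an upper bound, put $\gamma=\eta\sqrt{\kappa/2}$ and follow this route:

1. Move along $S^+$ to $\beta=\phi$, then along $E_2^-$ through the angle $D+\gamma$.
2. Move along $S^-$ to $\beta=\gamma$, rotate to $\beta=-\gamma$, and move along $S^+$ to $\beta=-\phi$.
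3. Move along $E_1^+$ through the angle $D+\gamma$, then along $S^-$ to the goal.

This takes time $2D+4\eta\sqrt{2\kappa}+O(\eta^2)$. An optimal trajectory therefore has $\Delta\theta=-2D$ and
$$L+2P\le4\eta\sqrt{2\kappa}+O(\eta^2). \tag{12}$$

Let $V(t)$ be the negative variation of $y/\eta^2$ on $[0,t]$, and let $V=V(T)\ge2$. The total positive variation is $V-2$. Let $J=\{t:\rho\le\eta^{3/2}\}$, which contains $0$ and $T$.

Consider an interval with endpoints in $J$, maximal distance $R$, and negative variation $v$. By (2), it has $L\ge2R-2\eta^{3/2}$ and $P\ge\eta^2v/R$. Hence $L+2P\ge4\eta\sqrt v-2\eta^{3/2}$ on it. By (12), uniformly for $t\in J$,
$$\sqrt{V(t)}+\sqrt{V-V(t)}\le\sqrt{2\kappa}+o(1).$$
Put $\alpha=\max_{t\in J}\min\{V(t),V-V(t)\}$. Squaring, and using $V-\alpha\ge1$, gives
$$V+2\sqrt\alpha\le2\kappa+o(1). \tag{13}$$
In particular $\alpha<1/4$ for small $\eta$. Thus $J$ splits into a part $J_1$ where $V(t)\le\alpha$ and a later part $J_2$ where $V-V(t)\le\alpha$.

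Let $dN=\max(-\omega,0)\,dt$ be the clockwise turning, of total mass $2D+o(1)$. Off $J$ we have $x\ge\eta^{3/2}\cos\phi$, while $y$ has variation $O(\eta^2)$. Hence $N(J)=2D+o(1)$.

Let $I_j$ be the positive variation of $y/\eta^2$ on $J_j$, so that $I_1+I_2\le V-2$. On $J_1$, the quantity $y/\eta^2$ is at least $1-\alpha$ plus the part of $I_1$ already accumulated. On $J_2$, the quantity $-y/\eta^2$ is at least $1-\alpha$ plus the part of $I_2$ still to come. Since $\cot|\beta|\,dN=\max(\dot y,0)\,dt/|y|$, concavity of the logarithm and (13) give
$$2\log\kappa-o(1)\le\int_J\cot|\beta|\,dN\le\sum_{j=1}^2\log\Bigl(1+\frac{I_j}{1-\alpha}\Bigr)\le2\log\Bigl(1+\frac{\kappa-1-\sqrt\alpha}{1-\alpha}\Bigr)+o(1).$$

Comparing the ends gives $\sqrt\alpha-(\kappa-1)\alpha\le o(1)$, so $\alpha\to0$. All the inequalities are then asymptotically equalities. By strict concavity $I_j\to\kappa-1$, and
$$N(J_j)\to D,\qquad \int_J\bigl(\cot|\beta|-\cot\phi\bigr)\,dN\to0.$$

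During a clockwise rotation $d\beta=dN$. These limits and $P\to0$ thus show that every rotation on the spot has angle $o(1)$. There are at most nine arcs, so spirals must supply the turning. The trajectory contains $E_2^-$, meeting $J_1$, and later $E_1^+$, meeting $J_2$.

In Theorem 2(2), only $w_4$ has this order. Its three straight passages of the bearing, from $\phi/2$ to $\phi$, from $\phi$ to $-\phi$, and from $-\phi$ to $-\phi/2$, cannot be replaced by rotations of angle $o(1)$. The middle passage needs both of its straight arcs, since $\beta$ keeps its sign along a straight arc. Each reversal requires a rotation, because $h$ is continuous. All nine arcs are therefore present.

**Part 2.** Let $\delta\to0$ with $\Gamma$ fixed. Put $t_i=\tan\phi_i$ and $\lambda=1/(t_2-t_1)$, which is of order $1/\delta$. The function $\xi=\theta+t_1\log y$ satisfies
$$\dot\xi=(1-t_1\cot\beta)\,\omega,\qquad 0\le1-t_1\cot\beta\le\frac1{\lambda t_2}. \tag{14}$$

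Take the start at $\rho=\delta/4$ and the goal at $\rho=\delta^{-3}$, both with bearing $\Gamma$, and with $\Delta\xi\equiv-1\pmod{2\pi}$. Define the excess length $X=\int(|\nu|-\dot\rho/\cos\phi_1)\,dt$, whose integrand is nonnegative. Up to a constant fixed by the endpoints, the duration is $X+2P-\Delta\xi$.

Consider the route $*E_1^+S^+E_2^-S^-E_1^-*$ in which the first two spirals change $\log\rho$ by $-\lambda$ and $\lambda$. The effects of its two rotations on $\xi$ cancel. It has $\Delta\xi=-1$, $P=t_1\lambda+\delta/2$ and $X=O(\delta)$. An optimal trajectory therefore satisfies
$$X+2P-\Delta\xi\le2t_1\lambda+2.$$
If $\Delta\xi\ge2\pi-1$, then (14) gives $P\ge\lambda t_2\Delta\xi$, which violates this bound. Hence $\Delta\xi\le-1$ and $X=O(\lambda)$.

The function $\xi$ is constant on $S$ and $E_1$, increases on $E_2^+$, and changes by $O(\delta^2)$ during a rotation. By Theorem 2, there is thus an arc $E_2^-$ on which $\log\rho$ increases by at least $\lambda/2$. This arc contributes $\Delta\rho\,(1/\cos\phi_2-1/\cos\phi_1)$ to $X$. It therefore ends at $\rho=O(\delta^{-2})$ and begins at $\rho=O(\delta^{-2}e^{-\lambda/2})$.

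A straight arc changes $\log\rho$ by only $O(\delta)$. So a forward spiral must precede $E_2^-$, and a backward spiral must follow it. Only $w_3$ allows this. By the proof of Theorem 2, $c_->0$ and the first two spirals lie in the initial regular interval. Proposition 3 puts $S^+*$ between them. The later $S^-$ and the final rotation are needed to change the bearing.

Since the initial bearing is $\Gamma$, the arc $E_1^+$ is not first, and by Proposition 3 a rotation precedes it. If this rotation were the first arc, its angle would be $\delta/2\le2\zeta$. At its end we would have
$$c_+=kx-y<\frac\delta4\cot\frac\delta4<1,$$
whereas $c_+=c_-+2>2$. Hence the initial $S^-$ is present too. ∎
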